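# Every Relation a Kronecker Memory Can Store, a Slightly Larger One Stores Stably

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kronecker Delta Rule of KronLSTM writes one scalar per key–value pair into a $d_v\times d_k$ matrix. When keys and values recur, the pairs form a relation, whose targets can be assigned freely exactly when its Kronecker features are linearly independent. Independence alone controls neither the memory norm nor the learning time. We prove that an arbitrarily small relative increase in head size controls both.

For each $\varepsilon>0$ we construct a distribution of unit embeddings of dimensions at most $(1+\varepsilon)d_k$ and $(1+\varepsilon)d_v$ that does not depend on the relation. Fix any relation that some embedding of dimensions $d_k,d_v$ can store. Under our distribution, the smallest eigenvalue of its feature Gram matrix is at least a constant depending only on $\varepsilon$. This holds with high probability once $\min(d_k,d_v)$ is large compared with $\log(d_kd_v)$.

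For $n$ pairs with fixed bounded targets, the rule without forget gate then keeps its squared norm $O_\varepsilon(n)$ on every stream and learns all targets from $O_\varepsilon(n\log n)$ uniform samples. Without additional dimensions, no dimension-free eigenvalue bound is possible.

## 1 Introduction

**KronLSTM** (Hartl et al., 2026) is a linear attention architecture built on the update

$$
S_{t+1}=S_t-\beta_t\,(v_t^\top S_tk_t-c_t)\,v_tk_t^\top . \tag{1}
$$

The read-out $v^\top Sk$ is the inner product of the vectorized memory with the feature $k\otimes v$. One head can therefore hold as many as $d_kd_v$ scalars, provided that their features are linearly independent. Hartl et al. also bound the memory norm and the convergence rate. Both bounds depend on the smallest eigenvalue of the feature second moment.

**Symbols recur in a context.** A key may occur with many values and a value with many keys, so the features share factors. Counting then no longer decides independence. For example, two disjoint copies of a complete $2\times2$ relation have eight pairs, but no $3\times3$ memory stores them. The two key planes intersect, as do the two value planes, and this creates a dependency. Describing the independent relations is the bipartite rigidity problem (Brakensiek et al., 2024), for which a conjecture going back to Mason was recently disproved (Tyomkyn, 2026).

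**Usable capacity requires more than independence.** Nearly dependent features force large memories and slow learning. In addition, an in-context memory must fix its embeddings before it sees the relation. We show that these two requirements together cost an arbitrarily small fraction of the head dimensions. The proof needs no description of the independent relations.

Our contributions are:

- **(i) Stable storage near capacity.** One embedding distribution, with dimensions enlarged by a factor of at most $1+\varepsilon$, gives each storable relation a dimension-free lower eigenvalue bound with high probability (Theorem 1).
- **(ii) Norm and convergence bounds** for (1) with fixed targets follow, with constants that do not depend on the relation (Corollary 2).
- **(iii) Isotropic embeddings** confine the spectrum asymptotically to the Marchenko–Pastur interval when the degrees are sublinear. After the same enlargement, they bound the geometric mean of the eigenvalues for every storable relation (Theorem 3).
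- **(iv) Some enlargement is necessary.** There is a relation storable in dimension $d$ whose smallest eigenvalue is $O(1/d)$ under every unit embedding of that dimension (Proposition 4).

## 2 Stable Capacity of Kronecker Memories

Subsection 2.1 defines storability. Subsection 2.2 gives the embedding and the results.

### 2.1 Storable Relations

**Relations and features.** A *relation* is a set $E$ of $n\ge1$ pairs $xy$, each consisting of a key symbol $x$ and a value symbol $y$. The two alphabets are disjoint. The *degree* of a symbol is the number of pairs containing it. An *embedding* assigns vectors $k_x\in\mathbb R^{d_k}$ and $v_y\in\mathbb R^{d_v}$. We write

$$
A=[\,k_x\otimes v_y\,]_{xy\in E},\qquad G=A^\top A,\qquad d_{\min}=\min(d_k,d_v).
$$

We call $E$ *$(d_k,d_v)$-storable* if $A$ is injective for some embedding. Equivalently, under that embedding the equations $v_y^\top Sk_x=c_{xy}$ have a solution for every $c\in\mathbb R^E$. The embedding may be tailored to $E$ and arbitrarily ill-conditioned.

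**Counting conditions.** A storable relation satisfies

$$
n\le d_kd_v,\qquad \deg x\le d_v,\qquad \deg y\le d_k. \tag{2}
$$

These conditions are sufficient when every key has one value (Brakensiek et al., 2024, Lemma 3.1). The eight-pair example, taken from the same paper, shows that they are insufficient in general.

### 2.2 The Two-Part Embedding

**Construction.** Fix $\varepsilon\in(0,1]$ and a sufficiently large absolute constant $C_0$. For $d\ge 8D/\varepsilon$, set

$$
D=\lceil C_0\varepsilon^{-2}\log(2/\varepsilon)\rceil,\qquad
g=\lceil(1+\varepsilon/2)d/D\rceil,\qquad
m=\lceil\varepsilon d/4\rceil .
$$

Draw, uniformly and independently, a *bucket* $h\in\{1,\dots,g\}$ and unit vectors $\xi\in\mathbb R^D$ and $\gamma\in\mathbb R^m$. Let $\mathcal D_d$ be the law of

$$
\tfrac1{\sqrt2}\,(u,\gamma),\qquad u=e_h\otimes\xi. \tag{3}
$$

This is a unit vector of dimension $gD+m\le(1+\varepsilon)d$. We call $u$ its *sparse part* and $\gamma$ its *dense part*.

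**Theorem 1 (Storable implies stably storable).** *Let $\varepsilon\in(0,1]$ and $d_{\min}\ge8D/\varepsilon$, and let $E$ be $(d_k,d_v)$-storable. Draw all keys from $\mathcal D_{d_k}$ and all values from $\mathcal D_{d_v}$, independently. With probability at least $1-C_\varepsilon d_kd_v\,e^{-\kappa_\varepsilon d_{\min}}$,*

$$
\boxed{\ \lambda_{\min}(G)\ \ge\ \lambda_\varepsilon:=\exp\!\big(-C\varepsilon^{-4}\log^3(2/\varepsilon)\big).\ }
$$

*Here $C$ is absolute, and $C_\varepsilon,\kappa_\varepsilon>0$ depend only on $\varepsilon$.*

The proof is in Appendix A4. The sparse parts divide the memory into cells of constant size. Storability of the whole relation forces almost all pairs into cells that are themselves storable. The dense parts repair the remaining cells.

**Memory norm and convergence.** Under uniform sampling, the feature second moment is $AA^\top/n$. It has trace one and rank $n$, so its smallest nonzero eigenvalue lies between $\lambda_\varepsilon/n$ and $1/n$. Theorem 1 thus determines, up to a constant, the quantity in the bounds of Hartl et al. on the span of the features.

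**Corollary 2 (Memory dynamics).** *Assume the event of Theorem 1 and fix targets $c\in\mathbb R^E$. Let $S^\star$ be the least-norm memory storing them. Run (1) from $S_0=0$ on pairs of $E$ with these targets.*

*(i) For every stream, all gates $\beta_t\in[0,2]$ and every $t$,*

$$\|S_t\|_F^2\le4\|c\|^2/\lambda_\varepsilon .$$

*(ii) For independent uniform pairs and constant $\beta\in(0,2)$,*

$$
\mathbb E\|S_t-S^\star\|_F^2\le
\Big(1-\frac{\beta(2-\beta)\lambda_\varepsilon}{n}\Big)^t\frac{\|c\|^2}{\lambda_\varepsilon}.
$$

For bounded targets and $\beta=1$, all read-outs reach any fixed accuracy with high probability within $O_\varepsilon(n\log n)$ steps. Merely seeing every pair takes order $n\log n$ steps.

**Isotropic embeddings.** We call an embedding *isotropic* if its vectors are independent and uniform on the unit spheres.

**Theorem 3 (Isotropic embeddings).**

*(i) Let $R\ge1$, $\eta\in(0,1]$ and $\alpha,\alpha_k,\alpha_v\le R$. Suppose $n\le\alpha d_kd_v$, $\deg x\le\alpha_kd_v$ for all keys, and $\deg y\le\alpha_vd_k$ for all values. With probability at least $1-C_{R,\eta}d_kd_v\,e^{-\kappa_{R,\eta}d_{\min}}$, an isotropic embedding of dimensions $d_k,d_v$ satisfies*

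$$
\big|\|A\omega\|-\|\omega\|\big|\le(\sqrt\alpha+\sqrt{\alpha_k}+\sqrt{\alpha_v}+\eta)\,\|\omega\|
\qquad\text{for all }\omega\in\mathbb R^E .
$$

*(ii) Let $E$ be $(d_k,d_v)$-storable and $\varepsilon\in(0,1]$. With probability at least $1-C_\varepsilon d_kd_v\,e^{-\kappa_\varepsilon d_{\min}}$, an isotropic embedding of dimensions $\lceil(1+\varepsilon)d_k\rceil$ and $\lceil(1+\varepsilon)d_v\rceil$ satisfies $\det G\ge e^{-C_\varepsilon n}$.*

For $\alpha<1$ and $\alpha_k,\alpha_v,\eta\to0$, part (i) gives the interval $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ of unstructured Gaussian features. Since $\operatorname{tr}G=n$, part (ii) leaves at most a fraction $(C_\varepsilon+1)/\log(1/\tau)$ of the eigenvalues below any $\tau\in(0,1)$.

**Proposition 4 (Enlargement is necessary).** *For every $d\ge4$ there is a $(d,d)$-storable relation with $d^2$ pairs such that every embedding by unit vectors of $\mathbb R^d$ has $\lambda_{\min}(G)\le4/(d-3)$.*

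Theorem 3(i) is proved in Appendix A3. The remaining statements are proved in Appendix A5.

## 3 Conclusion

Up to a factor $1+\varepsilon$ in each head dimension, random embeddings chosen in advance stably store whatever the best relation-specific embeddings can store at all. The algebraic capacity of a Kronecker memory is therefore accessible to its update rule.

The results concern the scalar read-outs $v^\top Sk$ of stored pairs. They do not cover decoding a value from $Sq$, or dynamics with a forget gate. The probability bounds hold for each fixed relation separately. The best dependence of $\lambda_\varepsilon$ on $\varepsilon$ is left open, as is the question of whether isotropic embeddings satisfy Theorem 1.

# Appendices

## A1 Notation Table

| Definition | Symbol |
|---|---|
| positive constants that may change between lines, absolute unless subscripted | $C,\kappa$ |
| coordinates per bucket | $D$ |
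| numbers of key and value buckets | $g_k,g_v$ |
| dimensions of the dense parts | $m_k,m_v$ |
| matrix with column blocks $k_x\otimes B_x$ | $[k_x\otimes B_x]_x$ |
| dimension of the kernel | $\operatorname{null}$ |
| vector $\omega$ with its entries outside $F$ set to zero | $\omega_F$ |

## A2 Related Work

### A2.1 Associative memory capacity

Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp thresholds for top-1 retrieval of independent random pairs. We use the scalar capacity of Hartl et al. (2026) and allow arbitrary reuse of symbols. The step from an eigenvalue bound to Corollary 2 is the standard Kaczmarz analysis (Strohmer and Vershynin, 2009).

### A2.2 Independence and conditioning of tensor features

Storable relations are the independent sets of the generic tensor matroid. Brakensiek et al. (2024) relate this matroid to rigidity, matrix completion and tensor codes. Brakensiek et al. (2025) give a one-sided independence test, which is exact under the conjecture that Tyomkyn (2026) disproved. These results concern rank, as does the threshold of Luh (2026) for independent tensor powers.

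Ambainis et al. (2012) determine the upper spectral edge for independent product vectors. Bhaskara et al. (2024) obtain inverse-polynomial singular value bounds for classes of matrices with dependent polynomial entries. We know of no earlier dimension-free bound near capacity that assumes only storability.

### A2.3 Classical tools

Lemma A1 is a variant, for Gaussian vectors, of the operator-coefficient bounds of Haagerup and Thorbjørnsen (1999). Its proof uses the standard splitting into creation and annihilation operators. Lemma A2 is a form of the scaling argument of Barthe (1998) and Forster (2002); see also Garg et al. (2018).

Controlling small eigenvalues through integer determinants is familiar from Lück (1994). Hashing into linear systems is used in retrieval data structures (Dietzfelbinger and Pagh, 2008), and repairing a sparse code with a little extra redundancy underlies Raptor codes (Shokrollahi, 2006). The steps specific to this paper are that storability survives hashing (Lemmas A3 and A4) and that the losses can be repaired within a product embedding (Section A4.3).

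We use four published inequalities.

**(F1) Gaussian matrices** (Gordon and Chevet; see Davidson and Szarek, 2001). Let $\Gamma$ be $m\times j$ with independent $N(0,1/m)$ entries, let $\Delta$ be a fixed $j\times j$ matrix, and let $\zeta>0$. Each of the following holds with probability at least $1-2e^{-m\zeta^2/2}$:

$$
\big|\|\Gamma z\|-\|z\|\big|\le(\sqrt{j/m}+\zeta)\|z\|\ \text{ for all }z,
\qquad
\|\Gamma\Delta\|\le\frac{\|\Delta\|_F}{\sqrt m}+(1+\zeta)\|\Delta\|.
$$

**(F2) Matrix Chernoff** (Tropp, 2012). For independent random matrices $0\preceq X_i\preceq I$ and $\eta>0$,

$$\mathbb E\operatorname{tr}\exp\Big(\eta\sum_iX_i\Big)\le\operatorname{tr}\exp\Big((e^\eta-1)\sum_i\mathbb EX_i\Big).$$

**(F3) Anticoncentration** (Carbery and Wright, 2001). A polynomial $P$ of degree $r\ge1$ in independent standard Gaussians with $\mathbb EP^2\ge1$ satisfies $\Pr(|P|\le\tau)\le Cr\tau^{1/r}$.

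**(F4) Bounded differences** (McDiarmid, 1989). Suppose that changing the $i$th of several independent variables changes $f$ by at most $b_i$. Then $\Pr(f\ge\mathbb Ef+\tau)\le\exp(-2\tau^2/\sum_ib_i^2)$.

## A3 Random Keys on Fixed Value Subspaces

### A3.1 Overview

We group the pairs by key and collect the values paired with $x$ in a matrix $B_x\in\mathbb R^{q\times n_x}$, where $\sum_xn_x=n$. Lemma A1 shows that Gaussian keys work when these matrices load no direction too heavily. Lemma A2 shows that storability provides coordinates with this property.

### A3.2 The Spectral Bound

**Lemma A1 (Gaussian keys).** *Suppose $\ell I\preceq B_x^\top B_x\preceq LI$ for all $x$, with $\ell\ge0$ and $L>0$, and $\|\sum_xB_xB_x^\top\|\le\Lambda$. Let $M=[k_x\otimes B_x]_x$ with independent $k_x\sim N(0,I_s/s)$. For an integer $p\ge0$, put*

$$
\sigma_-=\Big(\sqrt{(\ell-2pL/s)_+}-\sqrt{(\Lambda+2pL)/s}\Big)_+,\qquad
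\sigma_+=\sqrt{L+2pL/s}+\sqrt{(\Lambda+2pL)/s}.
$$

*(i) For $\tau>0$, the expected number of eigenvalues of $M^\top M$ at distance at least $\tau\sigma_+^2$ from $[\sigma_-^2,\sigma_+^2]$ is at most $4n(1+2\sqrt\tau)^{-2p}$.*

*(ii) If $\ell=L=1$ and $\Lambda\le(1-\eta)s$ with $0<\eta<1$, the expected number of eigenvalues below $\eta^2/32$ is at most $Cne^{-\kappa\eta^2s}$.*

*Proof.* Write $\sqrt s\,k_x=(w_{xi})_{i\le s}$. We let $M$ act by multiplication on $\mathbb R^n$-valued polynomials in $w$, with the Gaussian $L^2$ norm. Multiplication by $w_{xi}$ equals $\partial_{xi}^*+\partial_{xi}$, where $\partial_{xi}$ is the partial derivative and $\partial_{xi}^*$ is its adjoint. They satisfy

$$\partial_a\partial_b^*=\partial_b^*\partial_a+\mathbf 1[a=b].$$

The Hermite polynomials of degree $r$ form the $r$th symmetric tensor power of the space with basis $(e_{xi})$. An operator $\sum_{a,b}\partial_a^*\partial_b\otimes H_{ab}$ preserves this space. It acts there as a sum of $r$ copies of $H=\sum_{a,b}e_ae_b^\top\otimes H_{ab}$, one for each tensor factor. Its norm on polynomials of degree at most $2p$ is therefore at most $2p\|H\|$.

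Let $\widehat B_x:\mathbb R^n\to\mathbb R^q$ apply $B_x$ to block $x$. Then $M=M_++M_-$, where

$$
M_+=s^{-1/2}\sum_{x,i}\partial_{xi}^*\otimes e_i\otimes\widehat B_x,\qquad
M_-=s^{-1/2}\sum_{x,i}\partial_{xi}\otimes e_i\otimes\widehat B_x .
$$

*The raising part.* The commutation relation gives

$$
M_+^*M_+=\bigoplus_xB_x^\top B_x+\frac1s\sum_{x,x',i}\partial_{x'i}^*\partial_{xi}\otimes\widehat B_x^\top\widehat B_{x'} .
$$

The matrix $H$ of the last sum maps $e_{xi}\otimes(\text{block }x')$ to $e_{x'i}\otimes(\text{block }x)$ by $B_x^\top B_{x'}$. It permutes mutually orthogonal subspaces, so $\|H\|\le L$.

*The lowering part.* Since $\widehat B_x\widehat B_{x'}^\top=0$ for $x\ne x'$,

$$
M_-M_-^*=\frac1sI\otimes\sum_xB_xB_x^\top+\frac1s\sum_{x,i,j}\partial_{xj}^*\partial_{xi}\otimes e_ie_j^\top\otimes B_xB_x^\top .
$$

Here $H$ maps $e_{xi}\otimes e_j\otimes\mathbb R^q$ to $e_{xj}\otimes e_i\otimes\mathbb R^q$ by $B_xB_x^\top$, so again $\|H\|\le L$. Since $M_-$ lowers the Hermite degree by one, its squared norm on degree at most $2p$ is at most $(\Lambda+2pL)/s$. The triangle inequality now gives

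$$\sigma_-\|F\|\le\|MF\|\le\sigma_+\|F\|\qquad\text{whenever }\deg F\le2p .$$

*Counting eigenvalues.* The compression of $M^\top M$ to degree at most $2p$ has spectrum in $[\sigma_-^2,\sigma_+^2]$. On constant vectors, its first $p$ powers agree with those of $M^\top M$. Every polynomial $f$ of degree at most $p$ therefore satisfies

$$\mathbb E\operatorname{tr}f(M^\top M)^2\le n\max_{[\sigma_-^2,\sigma_+^2]}f^2 .$$

Take the Chebyshev polynomial of degree $p$ for this interval. It is bounded by one on the interval. At distance at least $\tau\sigma_+^2$ from it, its absolute value is at least $\frac12(1+2\sqrt\tau)^p$. This proves (i).

For (ii), choose $p=\lfloor\eta s/8\rfloor$. Then $\sigma_-\ge\sqrt{1-\eta/4}-\sqrt{1-3\eta/4}\ge\eta/4$ and $\sigma_+^2\le5$. Apply (i) with $\tau=\eta^2/160$. ∎

**Proof of Theorem 3(i).** Start with $k_x\sim N(0,I/d_k)$ and $v_y\sim N(0,I/d_v)$, and fix a small $\zeta>0$. Let $B_x$ have the columns $v_y$ with $xy\in E$. Then $\sum_xB_xB_x^\top=\sum_y(\deg y)\,v_yv_y^\top$. By (F1), except with probability $Cne^{-\zeta^2d_v/2}$, Lemma A1 applies with $s=d_k$ and

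$$
\sqrt\ell=(1-\sqrt{\alpha_k}-\zeta)_+,\qquad
\sqrt L=1+\sqrt{\alpha_k}+\zeta,\qquad
\sqrt{\Lambda/d_k}=\sqrt\alpha+(1+\zeta)\sqrt{\alpha_v}.
$$

Choose $p=\lfloor\zeta^2d_k\rfloor$ and $\tau=\zeta^2$. By Markov's inequality, the asserted estimate holds with $O_R(\zeta)$ in place of $\eta$, except with probability $Cne^{-\kappa\zeta^3d_k}$.

Except with probability $Cne^{-\kappa\zeta^2d_{\min}}$, all embedding norms lie in $[1-\zeta,1+\zeta]$. Normalizing them multiplies $A$ on the right by a diagonal matrix with entries $1+O(\zeta)$. Choose $\zeta$ small in terms of $R$ and $\eta$, and use $n\le Rd_kd_v$. ∎

### A3.3 Balancing the Value Subspaces

**Lemma A2 (Scaling).** *Let the $k_x\in\mathbb R^s$ and the columns of the $B_x$ be unit vectors. Suppose $M_0=[k_x\otimes B_x]_x$ is injective, and put $G_0=M_0^\top M_0$. For every $\mu>s$ there is a matrix $0\prec T\preceq I$ such that the orthogonal projections $P_x$ onto the ranges of $T^{1/2}B_x$ satisfy*

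$$
\sum_xP_x\preceq\mu I,\qquad\text{and}\qquad
\psi(T):=\sum_x\log\det(B_x^\top TB_x)\ge\frac{\mu}{\mu-s}\log\det G_0 .
$$

*Proof.* Let $0\prec T\preceq I$. By interlacing, every compression of $I_s\otimes T$ has determinant at least $(\det T)^s$. Fischer's inequality bounds a positive definite determinant by the product of its diagonal block determinants. Together these give

$$
\psi(T)\ge\log\det\big(M_0^\top(I_s\otimes T)M_0\big)\ge\log\det G_0+s\log\det T. \tag{A1}
$$

Hence $\psi(T)-\mu\log\det T$ tends to infinity as $\det T\to0$, and it has a minimizer $T$ on $\{0\prec T\preceq I\}$.

For $H\succeq0$ and small $\tau>0$, the matrix $T^{1/2}(I-\tau H)T^{1/2}$ is feasible. Differentiating at $\tau=0$ gives $\mu\operatorname{tr}H-\operatorname{tr}(H\sum_xP_x)\ge0$, which proves the first claim.

Minimality and Hadamard's inequality give $\psi(T)-\mu\log\det T\le\psi(I)\le0$. Substituting $\log\det T\ge\psi(T)/\mu$ into (A1) proves the second claim. ∎

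## A4 Stable Storage with the Two-Part Embedding

### A4.1 Overview and Notation

A *cell* consists of the pairs of $E$ with a given key bucket and a given value bucket. A *key segment* consists of the pairs with a given key and a given value bucket. *Value segments* are defined symmetrically. Each segment lies inside one cell.

With a sufficiently large absolute constant $C_1$, put

$$
\theta=\frac{\varepsilon^2}{2000D},\qquad
\delta=\Big(\frac{\theta}{C_1D}\Big)^{C_1D^2}.
$$

A cell or segment is *good* if the Gram matrix of its vectors $\xi_x\otimes\xi_y$ is at least $\delta I$, and *bad* otherwise. A good cell has at most $D^2$ pairs, and a good segment has at most $D$. Every segment of a good cell is good.

We first show that few pairs lie in bad cells or segments. We then bound $\|\omega\|$ by $\|A\omega\|$ in three stages.

### A4.2 Storability Survives Hashing

**Lemma A3 (Hashing one side).** *Suppose $[k_x\otimes B_x]_x$ is injective for some $k_x\in\mathbb R^d$, where $B_x\in\mathbb R^{q\times n_x}$. Let $u_x$ be independent sparse parts drawn from $\mathcal D_d$. Then*

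$$
\mathbb E\operatorname{null}[u_x\otimes B_x]_x\le\rho\,dq,\qquad
\rho=C\varepsilon^{-1}e^{-\kappa\varepsilon^2D},
$$

*where $C$ and $\kappa$ do not depend on $C_0$.*

*Proof.* Put $\eta=\varepsilon/20$. We may assume $D\ge1/\eta$. Normalize the keys and columns, and apply Lemma A2 with $\mu=(1+\eta)d$. Replacing each $B_x$ by $T^{1/2}B_x$ leaves the nullity unchanged. Different buckets occupy orthogonal subspaces, so their nullities add.

*The load of one bucket.* Let $Z$ be the sum of the $P_x$ over the keys in a fixed bucket. Then

$$\mathbb EZ\preceq\frac\mu gI\preceq\frac{1+\eta}{1+10\eta}DI\preceq(1-4\eta)DI .$$

By (F2) and $e^\eta-1\le\eta+\eta^2$, we have $\mathbb E\operatorname{tr}e^{\eta Z}\le qe^{\eta(1-3\eta)D}$.

Let $\Pi$ project onto the eigenvectors of $Z$ with eigenvalue above $z_0=(1-2\eta)D$. For $z\ge z_0$ we have $z\le2De^{\eta(z-z_0)}$. Thus

$$\mathbb E\operatorname{tr}(Z\Pi)\le2Dq\,e^{-\eta^2D}. \tag{A2}$$

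*Removing overloaded directions.* For each key in the bucket, let $W_x\subseteq\operatorname{range}P_x$ be spanned by the eigenvectors of $P_x\Pi P_x$ with eigenvalue at most $\eta$. The codimensions of the $W_x$ in these ranges sum to at most $\operatorname{tr}(Z\Pi)/\eta$.

For $w\in W_x$ we have $\|(I-\Pi)w\|^2\ge(1-\eta)\|w\|^2$. The projection $P_x'$ onto $(I-\Pi)W_x$ therefore satisfies $P_x'\preceq(I-\Pi)P_x(I-\Pi)/(1-\eta)$. Summing gives

$$\sum_xP_x'\preceq\frac{z_0}{1-\eta}I\preceq(1-\eta)DI .$$

In particular, the ranks of the $P_x'$ sum to at most $Dq$.

*The remaining dependencies.* Condition on the buckets. Rescaling the $\xi_x$ does not affect nullity, so we may take them Gaussian. By Lemma A1(ii), the space of dependencies among the subspaces $\xi_x\otimes\operatorname{range}P_x'$ has expected dimension at most $CDqe^{-\kappa\eta^2D}$. Applying $I-\Pi$ maps the dependencies among the $\xi_x\otimes W_x$ injectively into this space.

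Add the discarded dimensions, bounded through (A2), and sum over the $g\le2d/D$ buckets. ∎

**Lemma A4 (Few bad cells and segments).** *Under the assumptions of Theorem 1, the following hold with probability at least $1-C_\varepsilon d_kd_v\,e^{-\kappa_\varepsilon d_{\min}}$.*

*(i) At most $\theta d_kd_v$ pairs lie in bad cells.*

*(ii) Each key has at most $\theta d_v$ pairs in bad key segments. Each value has at most $\theta d_k$ pairs in bad value segments.*

*Proof. Storable cells and segments are usually good.* Condition on the buckets. Consider a $(D,D)$-storable cell or segment with $f$ pairs, where $1\le f\le D^2$. Write each $\xi$ as $w/\|w\|$ with $w$ standard Gaussian.

Some $f\times f$ minor $P$ of $[w_x\otimes w_y]$ is a nonzero homogeneous polynomial of degree $2f$ with integer coefficients. Write $P=\sum_\nu p_\nu w^\nu$. Its top Hermite component has squared norm $\sum_\nu p_\nu^2\,\nu!\ge1$. By (F3), $|P|\ge(\theta/(CD^2))^{2f}$ except with probability $\theta/8$.

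At most $2D^2$ symbols are involved. By Markov's inequality, they all satisfy $\|w\|^2\le16D^3/\theta$ except with probability $\theta/8$. By Cauchy–Binet, the normalized Gram determinant is then at least $P^2(\theta/(16D^3))^{2f}$. Every eigenvalue is at most $D^2$, so the smallest is at least $\delta$ for large $C_1$. The cell or segment is thus bad with probability at most $\theta/4$.

*Most pairs lie in storable cells.* Start from an embedding that witnesses storability of $E$, and replace its keys by the sparse parts $u_x$. By Lemma A3, deleting at most $\rho d_kd_v$ pairs in expectation restores independence.

Condition on these keys, which have dimension at most $2d_k$. Apply Lemma A3 to the remaining relation with keys and values exchanged. This gives

$$\mathbb E\operatorname{null}[u_x\otimes u_y]_{xy\in E}\le3\rho d_kd_v .$$

This nullity is the sum of the nullities of the cells. A cell that is not $(D,D)$-storable has some nullity $r\ge1$ and at most $D^2+r\le2D^2r$ pairs. Such cells therefore contain at most $6D^2\rho d_kd_v$ pairs in expectation. For large $C_0$ we have $6D^2\rho\le\theta/4$, uniformly in $\varepsilon\in(0,1]$. With (2), the expected number of pairs in bad cells is at most $\theta d_kd_v/2$.

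*Concentration.* Resampling the sparse part of a symbol of degree $r$ affects at most $2r$ cells. Each cell contributes between $0$ and $D^2$ to the number of pairs in good cells. That number, and hence its complement, changes by at most $2D^2r$. By (2), the squared degrees sum to at most $d_kd_v(d_k+d_v)$. By (F4), statement (i) fails with probability at most $\exp(-\theta^2d_{\min}/(16D^4))$.

*Segments.* Fix $xy\in E$. The number of other pairs in its key segment is binomial with mean at most $d_v/g_v\le D/(1+\varepsilon/2)$. By the Chernoff bound, it reaches $D$ with probability at most $e^{-\kappa\varepsilon^2D}\le\theta/4$. A segment with at most $D$ pairs is $(D,D)$-storable. Hence $x$ has at most $\theta d_v/2$ pairs in bad key segments in expectation.

This count depends on at most $d_v$ value symbols, and each changes it by at most $2D$. By (F4), it exceeds $\theta d_v$ with probability at most $\exp(-\theta^2d_v/(8D^2))$. The symmetric argument and a union bound prove (ii). ∎

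### A4.3 Proof of Theorem 1

Condition on sparse parts satisfying Lemma A4. Every set defined below depends only on them and is therefore independent of the dense parts. In this proof, "with high probability" means except with probability $C_\varepsilon d_kd_v\,e^{-\kappa_\varepsilon d_{\min}}$. None of the events depends on the vector $\omega$.

Let $\omega\in\mathbb R^E$ and $r=2\|A\omega\|$. By (3), the vector $2A\omega$ has four orthogonal components, each of norm at most $r$:

$$
\sum\omega_{xy}\,u_x\otimes u_y,\quad
\sum\omega_{xy}\,\gamma_x\otimes u_y,\quad
\sum\omega_{xy}\,u_x\otimes\gamma_y,\quad
\sum\omega_{xy}\,\gamma_x\otimes\gamma_y. \tag{A3}
$$

**Stage 1: good cells.** Let $E_1$ be the union of the good cells. Distinct cells are orthogonal in the first component of (A3). Hence

$$\|\omega_{E_1}\|\le\delta^{-1/2}r. \tag{A4}$$

**Stage 2: good segments of bad cells.** For a value bucket $j$, consider the keys with a nonempty segment in $j$. Let $X_j$ contain those whose segment lies in a bad cell, and let $X_j'$ contain the others. Then

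$$\sum_j|X_j|\le\theta d_kd_v,\qquad|X_j'|\le g_kD^2\le2Dd_k .$$

Call $j$ *crowded* if $|X_j|>m_k/4$. Since $m_k\ge\varepsilon d_k/4$, there are at most $16\theta d_v/\varepsilon$ crowded buckets.

Write the $\gamma_x$ as normalized Gaussian vectors. By (F1) and concentration of their norms, two estimates hold for all $j$ with high probability:

- The matrix $[\gamma_x]_{x\in X_j}$ has smallest singular value at least $1/4$, unless $j$ is crowded.
- The matrix $[\gamma_x]_{x\in X_j'}$ has norm at most $C\sqrt{D/\varepsilon}$.

Put $z_{xj}=\sum_{y:\,xy\in E,\ h(y)=j}\omega_{xy}\xi_y$. The part of the second component of (A3) in bucket $j$ is

$$\sum_{x\in X_j}\gamma_x\otimes z_{xj}+\sum_{x\in X_j'}\gamma_x\otimes z_{xj}.$$

Segments in good cells have at most $D$ pairs, so $\sum_j\sum_{x\in X_j'}\|z_{xj}\|^2\le D\|\omega_{E_1}\|^2$. The triangle inequality gives

$$
\Big(\sum_{j\text{ not crowded}}\ \sum_{x\in X_j}\|z_{xj}\|^2\Big)^{1/2}
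\le4\big(r+CD\varepsilon^{-1/2}\|\omega_{E_1}\|\big).
$$

Let $E_2$ consist of the pairs outside $E_1$ whose key segment is good and whose value bucket is not crowded. On a good segment $F$ we have $\|z_{xj}\|^2\ge\delta\|\omega_F\|^2$. Define $E_3$ in the same way with keys and values exchanged, using the third component of (A3). With (A4),

$$\|\omega_{E_2}\|+\|\omega_{E_3}\|\le CD\varepsilon^{-1/2}\delta^{-1}r. \tag{A5}$$

**Stage 3: the remainder.** Let $E_4=E\setminus(E_1\cup E_2\cup E_3)$. Each pair of $E_4$ lies in a bad key segment, or in a good key segment of a crowded bucket. Every key therefore has degree at most

$$\theta d_v+\frac{16D\theta d_v}{\varepsilon}\le\frac{\varepsilon d_v}{100}\le\frac{m_v}{25}$$

in $E_4$. Symmetrically, every value has degree at most $m_k/25$. Also $|E_4|\le\theta d_kd_v\le m_km_v/25$.

Let $\Gamma=[\gamma_x\otimes\gamma_y]_{xy\in E}$. We apply Theorem 3(i) twice in dimensions $m_k,m_v$. For $E_4$, take $\alpha=\alpha_k=\alpha_v=1/25$ and $\eta=1/5$. For $E$, condition (2) allows $\alpha=16/\varepsilon^2$, $\alpha_k=\alpha_v=4/\varepsilon$ and $\eta=1$. With high probability,

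$$\|\Gamma\omega_{E_4}\|\ge\tfrac15\|\omega_{E_4}\|,\qquad\|\Gamma\|\le10/\varepsilon .$$

The fourth component of (A3) is $\Gamma\omega$, so

$$\|\omega_{E_4}\|\le5\big(r+10\varepsilon^{-1}\|\omega_{E\setminus E_4}\|\big). \tag{A6}$$

**Conclusion.** Equations (A4)–(A6) give $\|\omega\|\le CD\varepsilon^{-3/2}\delta^{-1}\|A\omega\|$ for all $\omega$. Thus $\lambda_{\min}(G)\ge\kappa\varepsilon^3\delta^2/D^2$. The definitions of $D$ and $\delta$ give $\log(1/\delta)\le C\varepsilon^{-4}\log^3(2/\varepsilon)$, which proves the theorem. ∎

## A5 Dynamics, Isotropic Embeddings and Necessity of the Enlargement

### A5.1 Proof of Corollary 2

The least-norm solution is $\operatorname{vec}S^\star=AG^{-1}c$. Therefore $\|S^\star\|_F^2=c^\top G^{-1}c\le\|c\|^2/\lambda_\varepsilon$.

The error $e_t=\operatorname{vec}(S_t-S^\star)$ stays in the range of $A$. With the unit feature $a_t=k_t\otimes v_t$, rule (1) gives

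$$\|e_{t+1}\|^2=\|e_t\|^2-\beta_t(2-\beta_t)(a_t^\top e_t)^2 .$$

Hence $\|e_t\|\le\|S^\star\|_F$ and $\|S_t\|_F\le2\|S^\star\|_F$, which is (i). Under uniform sampling, the conditional expectation of $(a_t^\top e_t)^2$ is $\|A^\top e_t\|^2/n\ge\lambda_\varepsilon\|e_t\|^2/n$. Iterating proves (ii). ∎

### A5.2 Proof of Theorem 3(ii)

After adjusting $C_\varepsilon$ and $\kappa_\varepsilon$, the claim is vacuous unless Theorem 1 applies at $\varepsilon/3$ with positive success probability. We may thus fix a unit embedding of dimensions at most $(1+\varepsilon/3)d_k$ and $(1+\varepsilon/3)d_v$ whose Gram matrix satisfies $\log\det G_0\ge-C_\varepsilon n$.

Apply Lemma A2 with $\mu=(1+2\varepsilon/3)d_k$. It yields $T\preceq I$ with $\psi(T)\ge(5/\varepsilon)\log\det G_0$.

Keep the values and draw Gaussian keys in dimension $s=\lceil(1+\varepsilon)d_k\rceil$. Then $\mu\le(1-\eta)s$ for $\eta=\varepsilon/6$. Apply Lemma A1(ii) to orthonormal bases of the ranges of $T^{1/2}B_x$. Except with probability $Cne^{-\kappa\varepsilon^2d_k}$, the new feature matrix $M$ satisfies

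$$M^\top M\succeq M^\top(I\otimes T)M\succeq\frac{\eta^2}{32}\bigoplus_xB_x^\top TB_x .$$

So $\log\det M^\top M\ge-C_\varepsilon n$ with a new constant. Except with probability $Cne^{-\kappa d_k}$, all keys have squared norm at most $2$. Normalizing them then reduces the determinant by a factor of at most $2^n$.

Condition on these keys and repeat the argument with keys and values exchanged. ∎

### A5.3 Proof of Proposition 4

Take keys $x_1,\dots,x_{d+1}$ and values $y_1,\dots,y_{d+1}$. Let $E$ contain all pairs except the $2d+1$ edges of the path $x_1y_1x_2y_2\cdots x_{d+1}y_{d+1}$. Then $|E|=d^2$.

*Storability.* Embed each alphabet as the vertices of a centered simplex in $\mathbb R^d$. The dependencies among all $(d+1)^2$ features are exactly the arrays $\omega_{il}=f_i-f'_l$. If such an array vanishes on the path, all $f_i$ and $f'_l$ are equal, so $\omega=0$. Hence $E$ is storable.

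*The eigenvalue bound.* Given any unit embedding, choose unit vectors $p,q\in\mathbb R^{d+1}$ with $\sum_ip_ik_{x_i}=0$ and $\sum_lq_lv_{y_l}=0$. By continuity of $\lambda_{\min}$, we may assume general position, so that no entry of $p$ or $q$ vanishes. Choose $j$ with $p_j^2+q_j^2\le2/(d+1)$, and define

$$\omega_{il}=p_iq_l\big(\mathbf 1[i\le j]-\mathbf 1[l<j]\big).$$

This is a dependency among all pairs. Its only nonzero entry on the path is $\omega_{jj}=p_jq_j$, so $\|A\omega_E\|=|p_jq_j|$.

With $P=\sum_{i\le j}p_i^2$ and $Q=\sum_{l\ge j}q_l^2$, we have $\|\omega\|^2=PQ+(1-P)(1-Q)$. This is at least $q_j^2/2$ if $P\ge1/2$, at least $p_j^2/2$ if $Q\ge1/2$, and at least $1/4$ otherwise. In each case $\|\omega\|^2\ge(d+1)p_j^2q_j^2/4$. Therefore

$$
\lambda_{\min}(G)\le\frac{p_j^2q_j^2}{\|\omega\|^2-p_j^2q_j^2}\le\frac4{d-3}. \qquad\blacksquare
$$
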